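# How Much Can Learning Gain in Real-Time Voltage Control? Exact Competitive Ratios for the Linearized Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability constrained reinforcement learning trains decentralized deadband policies to reduce the transient cost of voltage control. Its guarantees certify stability, but say neither how close a policy is to optimal nor how much training can gain. We answer both questions in the worst case for the linearized distribution model, with quadratic cost, common weights at all buses and no inverter limits. First, over all networks and time-varying loads, every stabilizing deadband policy has competitive ratio exactly $1+K^2$. Here $K$ is the largest factor by which its gain departs from a value fixed by the cost weights. The benchmark is the best clairvoyant controller that acts at a bus only to oppose a violation there, a class that contains every stabilizing deadband policy. One untrained linear policy is therefore within a factor of two of all such policies, and two is best possible. Second, consider constant loads, no discounting, and a radial network with an inverter at every bus. The same linear policy is within a factor $\sqrt m$ of the unrestricted centralized optimum, where $m$ is the number of buses on the largest feeder. On every such network, no stabilizing memoryless decentralized policy has a smaller ratio.

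## I. Introduction

Inverters in a distribution grid can correct voltage violations from local measurements alone. The convergence and equilibria of such schemes are well studied [6]–[9]. Much less is known about the cost incurred on the way to equilibrium. That cost is hard to optimize, because the tolerance band makes the problem nonlinear and the network parameters are often unknown.

Shi, Qu, Low, Anandkumar and Wierman [1] proposed to optimize it by reinforcement learning (RL). They proved that decentralized monotone policies with a deadband are stabilizing, and trained neural networks within that class. Their simulations, and those in [3], show clear improvements over linear control. Stability constrained learning has since been developed in several directions [2], [4], [5].

A stability certificate, however, does not compare a policy with the optimum. When a learned policy beats a baseline, we cannot tell whether further training would gain a few percent or an order of magnitude. Nor can we tell whether the remaining gap comes from monotonicity, from the deadband, or from the absence of communication.

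This paper addresses the question: *How much transient cost can a stability constrained policy save, and how much is lost by keeping it local?*

**Contributions.** We work in the model of [1]: linearized power flow, quadratic cost with common weights, and no inverter limits. We allow the load to vary in time.

We find the exact worst-case competitive ratio of every stabilizing deadband policy (Theorem 1). The benchmark knows the network and all future loads, but may use an inverter only to oppose a violation at its own bus. The ratio is $1+K^2$, where $K$ can be read from the graph of the policy. It is smallest, and equal to two, for a linear policy that needs no model and no training. Hence learning over deadband policies can at most halve the cost of that policy, and imposing monotonicity costs at most a factor of two. With time-varying loads and no discounting, a monotone policy can approach this factor on every network, even against the best tuned linear policy (Theorem 2).

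For constant loads we also compare with the unrestricted centralized optimum (Theorem 3). Without discounting, and with an inverter at every bus, the best ratio of a stabilizing memoryless decentralized policy is exactly $\sqrt m$ on every radial network whose largest feeder has $m$ buses. The same linear policy attains it. With discounting, its ratio is at most $\sqrt m+1$.

Finally, a bound on the slopes of the policy network enforces the $1+K^2$ guarantee throughout training (Corollary 1). To our knowledge, these are the first approximation guarantees for the transient cost problem of [1].

**Related Work.**

*Learning for voltage control.* The papers [1]–[4] prove stability and assess cost numerically. Dong and Cui [5] compute exact gradients for linear gains from local data, for a different objective and without a deadband.

*Limits of local control.* Local controllers with limited reactive power can fail to reach a feasible voltage profile [10], and the suboptimality of decentralized equilibria is bounded in [11]. These results concern the steady state.

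*Competitive control and passivity.* Optimal competitive controllers are known for linear-quadratic problems, and are centralized and model based [13], [14]. Competitive ratios under limited model information are studied in [15]. The closest precedent for a simple controller being optimal is the work of Pates [12] on linear passive reciprocal networks. In the same spirit, our linear policy is exactly optimal if the band has width zero, the load is constant and there is no discounting. That optimality fails with a deadband. Our comparison of two trajectories is an incremental passivity argument [16]. Using the distance to the offline solution as a potential is standard in online optimization [17].

## II. Preliminaries

### A. Branch Flow Model for Distribution Networks

A *network* is a tree rooted at a substation, with line reactances $x_\ell>0$. Inverters sit at buses $1,\dots,n$, which may be all of the non-root buses or a subset. In the linearized branch flow model [18], [1], the voltages at these buses are

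$$
v(t)=Xq(t)+v^{env}(t),\qquad X_{ij}=2\sum_{\ell\in P_i\cap P_j}x_\ell . \tag{1}
$$

Here $q$ is the vector of reactive power injections and $P_i$ is the path from the substation to bus $i$. The *load profile* $v^{env}$ is any piecewise continuous function.

**Proposition 1.** *The matrix $X$ is symmetric positive definite, and $0\le X_{ij}\le X_{ii}$. Its inverse has nonpositive off-diagonal entries and nonnegative row sums.*

These facts are standard. When every bus has an inverter, $X^{-1}$ is the weighted Laplacian with the substation's row and column removed [9]. Dropping a bus takes a Schur complement of $X^{-1}$, which preserves both sign properties.

A *feeder* is a component of the tree after the substation is deleted. Its *head* is its bus adjacent to the substation. Define the *coupling number*

$$
N=\max_i\sum_j X_{ij}/X_{ii}\ \in[1,n].
$$

We have $X_{ij}=0$ across feeders, and $X_{ij}=X_{ii}$ when $i$ is the head of the feeder containing $j$. So if every bus has an inverter, $N$ equals the size $m$ of the largest feeder.

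### B. Voltage Control Problem Formulation

Let $S=\prod_i[\underline v_i,\bar v_i]$, where $\underline v_i<\bar v_i$. Let $\Pi$ be the Euclidean projection onto $S$, and let $e(v)=v-\Pi v$ be the vector of violations. A *control* is a locally square integrable signal $u=\dot q$. We take $q(0)=0$, since any other initial value can be absorbed into $v^{env}$. The cost is

$$
J(u)=\int_0^\infty\gamma^t\Big(\eta_1\|e(v(t))\|^2+\eta_2\|u(t)\|^2\Big)\,dt, \tag{2}
$$

where $0<\gamma\le1$ and $\eta_1,\eta_2>0$.

A *policy* is a decentralized feedback $u_i=g_i(v_i)$ with each $g_i$ locally Lipschitz. Its cost is written $J(g)$. It is a *deadband policy* if each $g_i$ vanishes on $[\underline v_i,\bar v_i]$. A deadband policy is *monotone* if each $g_i$ is strictly decreasing on both sides of the band, and *linear* if $g_i=-\kappa_ie_i(v_i)$ with $\kappa_i>0$. One linear policy plays a special role:

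$$
g^{lin}(v)=-k_0\,e(v),\qquad k_0=\sqrt{\eta_1/\eta_2}.
$$

**Definition 1 (Voltage stability [1]).** A policy is *stabilizing* if $\operatorname{dist}(v(t),S)\to0$ for every constant load profile.

The problem posed in [1] is to minimize (2) over stabilizing policies. We compare policies with two benchmarks. The first is $J^*$, the infimum of (2) over all controls. The second is defined as follows.

**Definition 2 (Corrective control).** A control is *corrective* if, for almost every $t$ and every $i$,

$$
u_i(t)<0\ \Rightarrow\ v_i(t)\ge\bar v_i,\qquad u_i(t)>0\ \Rightarrow\ v_i(t)\le\underline v_i .
$$

The infimum of (2) over corrective controls is $J^{cor}$.

Both benchmarks may use $X$, all measurements and the entire future load. The *competitive ratio* of $g$ against a benchmark is the least $C$ such that $J(g)$ is at most $C$ times the benchmark on every instance considered.

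For time-varying loads, some restriction on the benchmark is needed. With $\gamma=1$, an unrestricted controller can prepare for a small load step at time $T$ at cost $O(1/T)$, while a deadband policy pays a fixed amount.

### C. Existing Work: Monotone Policies

Theorem 1 of [1] shows that continuously differentiable, unbounded monotone policies are stabilizing. The following elementary characterization shows that $J^{cor}$ covers every stabilizing deadband policy, monotone or not.

**Proposition 2.** *On any network, a deadband policy is stabilizing if and only if $g_i(s)\,e_i(s)<0$ for all $i$ and all $s\notin[\underline v_i,\bar v_i]$. In that case it generates a corrective control for every load profile.*

## III. Main Results

We first give the competitive ratio of each policy, then the price of local control, and finally a constraint for training. Proofs are in the appendices.

### A. Key Idea: The Gain Spread Determines the Competitive Ratio

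For a stabilizing deadband policy, define the relative gain and the *gain spread* by

$$
k_i(s)=\frac{-g_i(s)}{k_0\,e_i(s)},\qquad
K(g)=\sup_{i,\ s\notin[\underline v_i,\bar v_i]}\max\Big\{k_i(s),\frac1{k_i(s)}\Big\}\in[1,\infty].
$$

**Theorem 1.** *Let $g$ be a stabilizing deadband policy and let $0<\gamma\le1$.*

*(a) If $K=K(g)<\infty$, then on every network and for every load profile,*

$$
J(g)\le(1+K^2)\,J^{cor}.
$$

*The same bound holds for every control of the form*

$$
u_i(t)=-k_0\,k_i(t)\,e_i(v_i(t)),\qquad k_i(t)\in[1/K,K]\ \text{measurable}. \tag{3}
$$

*It requires only that $X$ be symmetric positive semidefinite.*

*(b) The supremum of $J(g)/J(g')$ over networks, load profiles and linear policies $g'$ equals $1+K(g)^2$, whether finite or infinite. If $\gamma=1$, the supremum on each fixed network is at least $2$.*

Thus $g^{lin}$ is the unique stabilizing deadband policy with competitive ratio $2$ against $J^{cor}$, and all others have a larger ratio. In particular,

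$$
J(g^{lin})\le 2J(g)\quad\text{for every stabilizing deadband policy } g. \tag{4}
$$

This holds for each load profile, so it also holds in expectation under any training distribution. Since $g^{lin}$ is monotone, the best monotone policy is within a factor of two of the best stabilizing deadband policy.

Stability alone gives no such guarantee. A differentiable deadband policy has zero slope at the edge of the band, so its ratio is infinite.

The proof replaces the equilibrium in a Lyapunov argument by the moving state of the competitor. For two corrective controls $u,u'$, consider

$$
E=\tfrac12(q-q')^\top X(q-q').
$$

The load cancels in $\dot E$, and the deadband contributes a term of favorable sign. What remains is

$$
\dot E\le(u-u')^\top\big(e(v)-e(v')\big).
$$

The right side does not contain $X$ and is a sum over buses. Completing a square at each bus gives the bound.

The next result shows that the factor in (4) cannot be reduced by tuning the linear gains.

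**Theorem 2.** *Let $\gamma=1$. For every network and every $\varepsilon>0$, there are a monotone policy $g$ and two time-varying load profiles with the following property. Summed over the two profiles, the cost of every linear policy is at least $2-\varepsilon$ times that of $g$.*

The policy $g$ responds strongly to small violations and weakly to large ones. It tracks slow ramps closely and spends little on brief spikes.

### B. The Price of Local Control

We now remove all restrictions on the competitor and return to the constant loads of [1].

**Theorem 3.** *Consider constant load profiles.*

*(a) On every network,*

$$
J(g^{lin})\le
\begin{cases}
\sqrt N\,J^*, & \gamma=1,\\[2pt]
\dfrac{2N}{2\sqrt N-1}\,J^*\le(\sqrt N+1)\,J^*, & \gamma<1.
\end{cases}
$$

*If $\gamma=1$, every stabilizing deadband policy with $K=K(g)<\infty$ satisfies $J(g)\le\frac12(K+K^{-1})\sqrt N\,J^*$.*

*(b) Suppose every bus has an inverter, so that $N=m$. If $\gamma=1$, every stabilizing policy has competitive ratio at least $\sqrt m$ against $J^*$ on the given network. If $\gamma<1$, the same lower bound holds up to a factor that tends to $1$ as all reactances are scaled up.*

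For $\gamma=1$ and an inverter at every bus, we therefore have

$$
\min_{g\text{ stabilizing}}\ \ \sup_{v^{env}\text{ constant}}\ \frac{J(g)}{J^*}=\sqrt m
$$

on every radial network. The value does not depend on the reactances or on the shape of the feeders. Knowing $X$ does not help a decentralized policy improve it.

The loss arises because buses inside their bands stay idle, while a centralized controller shares the effort among them. The difficulty is to show that nothing worse can happen when many buses violate their limits in both directions. We do this with a discrete maximum principle, which yields an explicit lower bound on the optimal value function.

The example in (b) also shows that the deadband in (4) is essential. A decentralized policy with narrower deadbands, tuned to that one load, saves the whole factor $\sqrt m$.

### C. Algorithm Design

Theorem 1 can be built into the stacked ReLU network of [19], used in [1]. With $[s]^+=\max(s,0)$, write

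$$
g_i(s)=-\sum_{l=1}^d w^+_{il}\,[s-\bar v_i-b^+_{il}]^+ +\sum_{l=1}^d w^-_{il}\,[\underline v_i-s-b^-_{il}]^+ ,
$$

where $0=b^\pm_{i1}\le\dots\le b^\pm_{id}$.

**Corollary 1.** *Fix $K\ge1$ and require*

$$
k_0/K\le\sum_{l=1}^{r}w^\pm_{il}\le k_0K\qquad\text{for all } i,r .
$$

*Let the parameters change in any measurable way within this set while the system runs. Then the cost of the entire run is at most $(1+K^2)J^{cor}$. If the load is constant, $\operatorname{dist}(v(t),S)\to0$.*

The constraint is enforced by clipping the partial sums. It covers any training algorithm that explores through the parameters. It does not cover additive action noise.

The bound also extends, with explicit losses, to three departures from the model.

**Proposition 3.** *Let $u$ have the form (3) and let $u'$ be corrective.*

*(i) Model error. If $u$ faces the load $v^{env}+\xi$ and $u'$ faces $v^{env}$, then*

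$$
\sqrt{J(u)}\le\sqrt{1+K^2}\,\Big(\sqrt{J(u')}+\Big(\eta_1\int_0^\infty\gamma^t\|\xi\|^2dt\Big)^{1/2}\Big).
$$

*(ii) Sampling. Let $q_{t+1}=q_t+\tau u_t$, and replace (2) by the corresponding sum. If $\sigma=\tau k_0K\lambda_{\max}(X)/2<1$, then*

$$
J(u)\le(1+K^2)(1-\sigma)^{-2}J(u').
$$

*(iii) Unequal weights. With weights $\eta_{1,i},\eta_{2,i}$, let $\omega_i=\sqrt{\eta_{1,i}\eta_{2,i}}$. The linear policy with gains $\sqrt{\eta_{1,i}/\eta_{2,i}}$ costs at most $2(\max_i\omega_i/\min_i\omega_i)J^{cor}$.*

Under nonlinear power flow, (i) applies with $\xi$ equal to the difference between the linearization errors along the two trajectories.

## IV. Case Study

We illustrate the results with three analytical examples.

**The system of [1].** That study has five inverters and weights $\eta_1=100$, $\eta_2=50$. Hence $k_0=\sqrt2$ and $N\le5$. In the linearized model, no stabilizing deadband policy has less than half the cost of $g^{lin}$. For constant loads, $g^{lin}$ is within a factor $10/(2\sqrt5-1)<2.9$ of the centralized optimum for every discount factor. Neither statement uses the line data. The improvements reported in [1] concern recovery time and reactive power use, so they are not values of these ratios.

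**Constant load with discounting.** Take one bus with $X=x$, initial violation $a$, $\eta_1=\eta_2=1$ and $\rho=\ln(1/\gamma)>0$. The linear policy with gain $\kappa$ costs $(1+\kappa^2)a^2/(\rho+2\kappa x)$. Comparing $\kappa=1$ with $\kappa\to0$, and letting $x\to0$, shows that (4) is sharp even for constant loads when $\gamma<1$.

**Constant load without discounting.** Let $\gamma=\eta_1=\eta_2=1$. Place $n$ inverters at one point, so that $X=\mathbf 1\mathbf 1^\top$, which Theorem 1(a) allows. Stagger their upper limits so that inverter $j$ starts with violation $\ln(n/j)$, and make the lower limits too low to matter.

After the common voltage has dropped by $s$, put $y=ne^{-s}$ and $F_p=\sum_{j<y}\ln^p(y/j)$. Riemann sums give $F_p/y\to p!$ as $y\to\infty$, and the ratios $F_2/F_1$ and $F_2/F_0$ are bounded on bounded ranges of $y>1$. Under $g^{lin}$ we have $\dot s=F_1$, so

$$
J(g^{lin})=\int_0^{\ln n}\frac{2F_2}{F_1}\,ds=(4+o(1))\ln n .
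$$

The corrective control that sets $u_j=-\sqrt2$ while inverter $j$ is in violation has $\dot s=\sqrt2F_0$. It costs

$$
\int_0^{\ln n}\frac{F_2+2F_0}{\sqrt2\,F_0}\,ds=(2\sqrt2+o(1))\ln n .
$$

So for constant loads and $\gamma=1$, the worst ratio $J(g^{lin})/J^{cor}$ over positive semidefinite $X$ lies in $[\sqrt2,2]$. We do not determine its exact value.

## V. Conclusion

For the linearized model with quadratic cost, we have determined what learning and coordination can gain in the worst case. Learning over stabilizing deadband policies gains at most a factor of two over a closed-form linear policy. Unrestricted coordination gains exactly $\sqrt m$ for constant loads, no discounting and an inverter at every bus. Larger gains from learning must come from features outside these assumptions, such as inverter limits, other costs, or action inside the band. Multiplicative guarantees under AC power flow and under inverter limits remain open.

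## Appendix A: Proof of the Main Results

Divide $u$ and $q$ by $k_0$, multiply $X$ by $k_0$, and divide $J$ by $\eta_1$. This changes neither $K$ nor $N$, so we may assume $\eta_1=\eta_2=k_0=1$. Put $\rho=\ln(1/\gamma)\ge0$, and let $\mathbf 1_i$ denote the $i$th unit vector.

### 1. Stability

*Proof of Proposition 2.* Suppose the sign condition holds and the load is constant. For $s\in S$, the function $V=\frac12(v-s)^\top X^{-1}(v-s)$ is radially unbounded, and

$$
\dot V=\sum_i g_i(v_i)(v_i-s_i).
$$

This is zero on $S$ and negative off $S$. LaSalle's invariance principle gives $\operatorname{dist}(v(t),S)\to0$.

Suppose instead that the condition fails above the band at bus $i$; the other case is symmetric. Start all other buses inside their bands. If $g_i$ has a zero above $\bar v_i$, starting $v_i$ there gives an equilibrium outside $S$. Otherwise $g_i>0$ on $(\bar v_i,\infty)$. The function

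$$
\Psi(v)=-\sum_j\int_{\bar v_j}^{v_j}g_j(s)\,ds
$$

vanishes on $S$ and satisfies $\dot\Psi=-g^\top Xg\le0$. Starting with $v_i>\bar v_i$ makes $\Psi$ negative, so $v(t)$ cannot approach the compact set $S$.

Under the sign condition the control is clearly corrective, and it exists for all time for any load profile. Indeed,

$$
\tfrac{d}{dt}\tfrac12q^\top Xq=\sum_i g_i(v_i)(v_i-v_i^{env}),
$$

and a term is positive only when $v_i$ lies between the band and $v_i^{env}$. So the derivative is bounded above on bounded time intervals. ∎

### 2. The upper bound in Theorem 1

**Lemma 1.** *Let $X$ be symmetric positive semidefinite. Let $u,u'$ be corrective for the same load profile, with possibly different initial injections, and put $E=\frac12(q-q')^\top X(q-q')$. Then, almost everywhere,*

$$
\dot E\le(u-u')^\top\big(e(v)-e(v')\big). \tag{5}
$$

*Moreover, $\int_0^T\gamma^t\dot E\,dt\ge-E(0)$ for every $T$.*

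*Proof.* Since $X(q-q')=v-v'$,

$$
\dot E=(u-u')^\top\big(e(v)-e(v')\big)+u^\top(\Pi v-\Pi v')+u'^\top(\Pi v'-\Pi v).
$$

If $u_i<0$, then $(\Pi v)_i=\bar v_i\ge(\Pi v')_i$. If $u_i>0$, then $(\Pi v)_i=\underline v_i\le(\Pi v')_i$. Hence the second term is nonpositive, and by symmetry so is the third. Finally,

$$
\int_0^T\gamma^t\dot E\,dt=\gamma^TE(T)-E(0)+\rho\int_0^T\gamma^tE\,dt,
$$

and $E\ge0$. ∎

*Proof of Theorem 1(a).* The control generated by $g$ has the form (3), with $k_i=1$ wherever $e_i=0$. So let $u$ have that form, and let $u'$ be any corrective control. Write $b=e(v)$, $a=e(v')$ and $y=-u'$. Then (5) reads

$$
\dot E\le-\sum_i(k_ib_i-y_i)(b_i-a_i).
$$

For $k>0$ we have the scalar identity

$$
2(kb-y)(b-a)=kb^2-ka^2-\frac{y^2}{k}+\frac{(kb-ka-y)^2}{k}.
$$

Drop the last term, multiply by $\gamma^t$, and integrate. Since $E(0)=0$, Lemma 1 gives

$$
\int_0^\infty\gamma^t\sum_ik_ib_i^2\,dt\le\int_0^\infty\gamma^t\sum_i\Big(k_ia_i^2+\frac{y_i^2}{k_i}\Big)dt. \tag{6}
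$$

The right side is at most $KJ(u')$. Also,

$$
b_i^2+u_i^2=(k_i+k_i^{-1})\,k_ib_i^2\le(K+K^{-1})\,k_ib_i^2. \tag{7}
$$

Hence $J(u)\le(K+K^{-1})K\,J(u')=(1+K^2)J(u')$. ∎

### 3. The lower bounds in Theorems 1 and 2

Fix a bus $i$. Put $x=X_{ii}$ and $h=X\mathbf 1_i/x$, so that $h_i=1$ and $0\le h_j\le1$. Let $v^\circ$ be the center of $S$, and let $\Delta=\min_j(\bar v_j-\underline v_j)/2$. For $a>0$, let $v^a$ be $v^\circ$ with its $i$th entry replaced by $\bar v_i+a$.

The *test profile* with positive parameters $(a,c,T)$ is

$$
v^{env}(t)=\begin{cases}v^a+cxt\,h,&t<T,\\ v^\circ+cxT\,h,&t\ge T.\end{cases}
$$

We use two facts, each checked by substitution in (1).

**(F1)** A deadband policy with $g_i(\bar v_i+a)=-c$ has $v=v^a$ on $[0,T)$ and $v=v^\circ$ afterwards. Its undiscounted cost is $(a^2+c^2)T$.

**(F2)** A linear policy with gain $\kappa$ at bus $i$ has $v=v^a+(\beta-a)h$ on $[0,T)$, where

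$$
\beta(t)=ae^{-\kappa xt}+\frac c\kappa\big(1-e^{-\kappa xt}\big).
$$

This holds provided the other buses stay in their bands, which is the case if $|\beta-a|\le\Delta$ or if $X$ is diagonal. The undiscounted cost on $[0,T)$ is then $(1+\kappa^2)\int_0^T\beta^2dt$, and $v(T)=v^\circ+(\beta(T)-a)h$.

*Proof of Theorem 1(b).* Linear policies are corrective, so part (a) gives the upper bound. For the lower bound, first let $\gamma=1$. Take either any network and $a\le\Delta$, or a star network (diagonal $X$) and any $a>0$. Put $c=-g_i(\bar v_i+a)$ and $k=c/a$. Let $g'$ be the linear policy with all gains equal to $\kappa$.

*Short pulse.* Fix $\kappa$ and let $T\to0$. Then $\beta\to a$ uniformly, and $v(T)\in S$ for small $T$. So $J(g')=(1+\kappa^2)a^2T(1+o(1))$, and by (F1),

$$
J(g)/J(g')\to(1+k^2)/(1+\kappa^2).
$$

Letting $\kappa\to0$ gives $1+k^2$.

*Long ramp.* Fix $\kappa\ge k$, so that $0<\beta\le a$, and let $T\to\infty$. If $a\le\Delta$, there is no cost after time $T$. On the star network, at most an undervoltage of size $a$ remains at bus $i$, and removing it costs at most $(1+\kappa^2)a^2/(2\kappa x)$. So $J(g')=(1+\kappa^{-2})c^2T+O(1)$, and

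$$
J(g)/J(g')\to(1+k^{-2})/(1+\kappa^{-2}).
$$

Letting $\kappa\to\infty$ gives $1+k^{-2}$.

The supremum is therefore at least $1+\max(k^2,k^{-2})\ge2$ on every network. On the star network we may take any $i$ and $a$, and undervoltages are symmetric. This gives $1+K(g)^2$.

For $\gamma<1$, replace $X$ by $\lambda X$ and $v^{env}(t)$ by $v^{env}(\lambda t)$. Every policy then produces the signals $v(\lambda t)$ and $u(\lambda t)$. By monotone convergence, $\lambda J$ tends to the original undiscounted cost as $\lambda\to\infty$. The same supremum follows. ∎

*Proof of Theorem 2.* Let $\delta=\Delta/(1+2x)$ and $0<\theta<1$. Use the two test profiles

$$
(a,c,T)=(\delta,\ 2\delta\theta^2,\ \theta^2)\qquad\text{and}\qquad(a,c,T)=(\delta\theta^3,\ \delta\theta^2,\ \theta^{-2}).
$$

Choose a monotone policy with $g_i(\bar v_i+\delta\theta^3)=-\delta\theta^2$ and $g_i(\bar v_i+\delta)=-2\delta\theta^2$. It can be taken continuously differentiable and unbounded, as in [1]. By (F1), its total cost is $\delta^2\theta^2(2+\theta^2+4\theta^4)$.

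For every $\kappa>0$ we have $-a\le\beta-a\le xcT$. So $|\beta-a|\le\Delta$ on both profiles, and (F2) applies. Keep only the first term of $\beta$ on the first profile, and only the second term on the second. The total cost of a linear policy is then at least

$$
\delta^2\theta^2\big[(1+\kappa^2)I_1(\kappa)+(1+\kappa^{-2})I_2(\kappa)\big],
$$

where

$$
I_1(\kappa)=\int_0^1e^{-2\kappa x\theta^2s}ds,\qquad I_2(\kappa)=\int_0^1\big(1-e^{-\kappa xs/\theta^2}\big)^2ds .
$$

Let $\alpha=\min\{I_1(2),I_2(1/2)\}$, which tends to $1$ as $\theta\to0$. The bracket is at least $4\alpha$ in each of three cases:

- For $1/2\le\kappa\le2$, both $I_1$ and $I_2$ are at least $\alpha$, and $2+\kappa^2+\kappa^{-2}\ge4$.
- For $\kappa\ge2$, the function $\kappa^2I_1(\kappa)=\kappa\int_0^\kappa e^{-2x\theta^2s}ds$ is increasing.
- For $\kappa\le1/2$, the function $\kappa^{-2}I_2(\kappa)$ is decreasing, because $(1-e^{-r\kappa})/\kappa$ is decreasing for each $r>0$.

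The ratio of total costs is thus at least $4\alpha/(2+\theta^2+4\theta^4)$, uniformly in the linear policy. This tends to $2$. ∎

### 4. The price of local control

**Lemma 2.** *Let $\mu\in\mathbb R^n$, $z=X\mu$ and $A=\{i:\mu_iz_i>0\}$. Let $z_A$ be $z$ with the entries outside $A$ set to zero. Then $\|z\|^2\le N\|z_A\|^2$.*

*Proof.* Put $L=X^{-1}$ and $B=\{i:\mu_i>0,\ z_i>0\}$. Define

$$
f_j=([z_j]^+)^2,\qquad p=\sum_{i\in B}z_i^2\,\frac{X\mathbf 1_i}{X_{ii}} .
$$

We show that $f\le p$. Since $X$ has nonnegative entries, $f_i\le p_i$ for $i\in B$.

Now let $j\notin B$. Then $(Lp)_j=0$, and we claim that $(Lf)_j\le0$. If $z_j\le0$, then $f_j=0$, and the claim follows from the signs of the off-diagonal entries of $L$. If $z_j>0$, then $\mu_j\le0$. For every $l$ we have $f_l\ge2z_jz_l-z_j^2$, with equality at $l=j$. By Proposition 1,

$$
(Lf)_j\le2z_j\mu_j-z_j^2\sum_lL_{jl}\le0 .
$$

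Write $d=f-p=d^+-d^-$, where $d^\pm\ge0$ have disjoint supports. The vector $d^+$ vanishes on $B$, so $(d^+)^\top Ld\le0$. Also $(d^+)^\top Ld^-\le0$, since only off-diagonal entries contribute. Adding gives $(d^+)^\top Ld^+\le0$, so $d^+=0$.

Summing $f\le p$ over all buses gives

$$
\sum_j([z_j]^+)^2\le N\sum_{i\in B}z_i^2 .
$$

Apply the same argument to $-\mu$ and add the two inequalities. ∎

**Lemma 3.** *Let $M=\sqrt N\,X+\rho I$ and $U(v)=\min_{s\in S}(v-s)^\top M^{-1}(v-s)$. For a constant load, $J^*\ge U(v(0))$.*

*Proof.* Let $s$ be the minimizer and put $\mu=M^{-1}(v-s)$. As a squared distance to a convex set, $U$ is continuously differentiable, with $\nabla U=2\mu$ and $U=\mu^\top M\mu$. The optimality conditions are

$$
\mu_i>0\ \Rightarrow\ s_i=\bar v_i,\qquad\mu_i<0\ \Rightarrow\ s_i=\underline v_i . \tag{8}
$$

Take $z$ and $z_A$ as in Lemma 2, and put $d=\rho\mu+\sqrt N z_A$. Each $d_i$ is zero or has the sign of $\mu_i$. By (8), $d^\top(s-\Pi v)\ge0$, so $d^\top e(v)\ge d^\top(v-s)$. Using $v-s=\sqrt Nz+\rho\mu$, we obtain

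$$
\begin{aligned}
\|e(v)\|^2&\ge2d^\top e(v)-\|d\|^2\\
&\ge\|v-s\|^2-\|v-s-d\|^2\\
&=N\|z_A\|^2+2\rho\sqrt N\,\mu^\top z+\rho^2\|\mu\|^2\\
&\ge\|z\|^2+\rho U(v).
\end{aligned}
$$

The last step uses Lemma 2, $\mu^\top z\ge0$, and $U=\sqrt N\mu^\top z+\rho\|\mu\|^2$.

Along any control we have $\dot v=Xu$, so

$$
\frac d{dt}\big(\gamma^tU\big)=\gamma^t\big(2z^\top u-\rho U\big)\ge-\gamma^t\big(\|u\|^2+\|e(v)\|^2\big).
$$

Thus $J(u)\ge U(v(0))-\gamma^TU(v(T))$ for every $T$. If $J(u)<\infty$, then $\gamma^T\|e(v(T))\|^2\to0$ along some sequence $T\to\infty$. Since $U\le\|M^{-1}\|\,\|e\|^2$, the lemma follows. ∎

*Proof of Theorem 3(a).* Let $\mu$ and $s$ be as in Lemma 3, evaluated at $v(0)$, and write $U_0=U(v(0))$. Apply Lemma 1 with the stationary competitor $u'=0$, $q'=-\sqrt N\mu$. Its voltage is $v'=s+\rho\mu$, so $e(v')=\rho\mu$ by (8). With $b=e(v)$, we get

$$
\dot E\le-\sum_ik_ib_i(b_i-\rho\mu_i),\qquad E(0)=\tfrac N2\,\mu^\top X\mu .
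$$

If $\gamma=1$, then $\rho=0$ and

$$
\int_0^\infty\sum_ik_ib_i^2\,dt\le E(0)=\tfrac12\sqrt N\,U_0 .
$$

By (7) and Lemma 3, $J(g)\le\frac12(K+K^{-1})\sqrt N\,J^*$. For $g^{lin}$ we have $K=1$.

If $\gamma<1$ and $g=g^{lin}$, use

$$
\rho\,b^\top\mu\le\frac{\|b\|^2}{2\sqrt N}+\frac{\sqrt N}2\rho^2\|\mu\|^2 .
$$

Integrating against $\gamma^t$ gives

$$
\Big(1-\frac1{2\sqrt N}\Big)\int_0^\infty\gamma^t\|b\|^2dt\le\frac N2\mu^\top X\mu+\frac{\sqrt N}2\rho\|\mu\|^2=\frac{\sqrt N}2U_0 .
$$

The integral equals $J(g^{lin})/2$. Hence $J(g^{lin})\le\frac{2N}{2\sqrt N-1}J^*$, and this constant is at most $\sqrt N+1$ because $N\ge1$. ∎

*Proof of Theorem 3(b).* If $g$ is not a deadband policy, some initial point in $S$ has $J(g)>0=J^*$, and the ratio is infinite. So assume $g$ is a stabilizing deadband policy. Let $i$ be the head of a largest feeder, so that $\|h\|=\sqrt m$. Take the constant load $v^a$ with $a\le\Delta$ small. For $r>0$, let

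$$
P(r)=\frac2{\rho+\sqrt{\rho^2+4r^2}},
$$

which is the positive root of $r^2P^2+\rho P=1$.

Under $g$, we have $v=v^a+(\beta-a)h$ with $\dot\beta=x\,g_i(\bar v_i+\beta)$. By Proposition 2, $\beta$ decreases from $a$ to $0$. The other buses stay in their bands and do not act. The equation for $P(x)$ gives

$$
\frac d{dt}\big(\gamma^tP(x)\beta^2\big)\ge-\gamma^t(\beta^2+u_i^2),
$$

so $J(g)\ge P(x)a^2$.

Now put $r=\|X\mathbf 1_i\|=x\sqrt m$. Use the centralized control $u=-P(r)\beta\,X\mathbf 1_i$, where again $\beta=v_i-\bar v_i$. Then

$$
\dot\beta=-r^2P(r)\beta,\qquad v=v^a+(\beta-a)\zeta,\qquad\zeta=X^2\mathbf 1_i/r^2 .
$$

For small $a$, the other buses stay strictly inside their bands. The cost is

$$
\frac{1+r^2P(r)^2}{\rho+2r^2P(r)}\,a^2=P(r)a^2 .
$$

Therefore $J(g)/J^*\ge P(x)/P(x\sqrt m)$. This equals $\sqrt m$ when $\rho=0$, and tends to $\sqrt m$ as $x\to\infty$ when $\rho>0$. ∎

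In the last construction, each bus $j$ on the feeder has $\zeta_j>0$ and $\beta=(v_j-v_j^a+a\zeta_j)/\zeta_j$. The control is therefore also generated by a linear policy whose upper thresholds on that feeder are moved to $v_j^a-a\zeta_j$. That policy is stabilizing, by Proposition 2 applied to the smaller box. This proves the remark at the end of Section III-B.

## Appendix B: Training and Extensions

*Proof of Corollary 1.* The partial sums are the magnitudes of the slopes of $g_i$ outside the band. So the control has the form (3), and Theorem 1(a) gives the cost bound.

For a constant load, the function $V$ from the proof of Proposition 2 satisfies $\dot V\le u^\top e(v)\le-\|e(v)\|^2/K$. Hence $v$ and $\dot v$ are bounded, and $\|e(v)\|^2$ is integrable and uniformly continuous. By Barbalat's lemma it tends to zero. ∎

*Proof of Proposition 3.* We keep the notation of the proof of Theorem 1(a).

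(i) Now $X(q-q')=v-v'-\xi$. So (5) and (6) hold with $a+\xi$ in place of $a$. Apply (7) and Minkowski's inequality.

(ii) Let $\lambda=\lambda_{\max}(X)$. Expanding the quadratic $E$ and arguing as in Lemma 1 gives

$$
\frac{E_{t+1}-E_t}\tau\le(u-u')^\top(b-a)+\frac{\tau\lambda}2\|u-u'\|^2 .
$$

Put $z_i=y_i/k_i$ and $\sigma_i=\tau\lambda k_i/2\le\sigma$. The right side equals $-\sum_ik_iQ_i$, where

$$
Q_i=(b_i-z_i)(b_i-a_i)-\sigma_i(b_i-z_i)^2 .
$$

Direct expansion shows that

$$
\begin{aligned}
2(1-\sigma_i)Q_i={}&(1-\sigma_i)^2b_i^2-a_i^2-z_i^2+2\sigma_ia_iz_i+2\sigma_i(1-\sigma_i)z_i^2\\
&+\big((1-\sigma_i)b_i-a_i-(1-2\sigma_i)z_i\big)^2 .
\end{aligned}
$$

Since $u'$ is corrective, $a_iz_i\ge0$, so the last three terms are nonnegative. Hence

$$
2k_iQ_i\ge(1-\sigma)k_ib_i^2-\frac K{1-\sigma}\,(a_i^2+y_i^2).
$$

Summation by parts gives $\sum_{t\le T}\gamma^t(E_{t+1}-E_t)\ge0$. Therefore

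$$
\sum_t\gamma^t\sum_ik_ib_i^2\le K(1-\sigma)^{-2}J(u'),
$$

and (7) completes the proof.

(iii) Inequality (6) holds in the original units for any positive gains. Take $k_i=\sqrt{\eta_{1,i}/\eta_{2,i}}$. The running cost at bus $i$ is $2\omega_ik_ib_i^2$ for the linear policy, and $\omega_i(k_ia_i^2+y_i^2/k_i)$ for the competitor. Bounding each $\omega_i$ by its maximum in the first expression and by its minimum in the second gives the claim. ∎
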